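# ON SEPARABLE CONCAVE PROGRAMMING WITH AN ARBITRARY CONSTRAINT MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N$ be the number of hyperplanes spanned by the $n$ columns of a real matrix $A$. We consider the minimization, subject to $Ax=b$, of a sum of functions of one variable, each concave on either side of zero. Whenever the infimum is finite, the problem reduces to a shortest path problem in a network with $n^2N^{O(\log N)}$ arcs. For such networks the order of the exponent is best possible. Under the Exponential Time Hypothesis, no algorithm lowers it to $o(\log N/\log\log N)$. On any family of integer matrices with quasi-polynomially bounded subdeterminants, with costs accessed by evaluation, the problem is solvable in quasi-polynomially many operations if and only if $N$ is quasi-polynomial in $n$.

**1.** A separable concave program asks for the minimum of $f_1(x_1)+\dots+f_n(x_n)$ over a polyhedron, the $f_j$ being concave. It suffices to examine the vertices, but many of them may be local minima. The problem is NP-hard, and the general methods, which go back to Tuy ⁽¹⁾, do not tell us for which constraints it is easy.

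Zukhovitskii, Polyak and Primak ⁽²⁾ solved it for nested constraints. They observed that each coordinate takes few values at the vertices, and they arranged these values in a small network whose paths are the vertices. The lot-sizing algorithm of Wagner and Whitin ⁽³⁾ is of the same kind. Later exact algorithms of this kind treat network flows ⁽⁴,⁵⁾ or special patterns of capacities ⁽⁶⁾. For more general matrices, the nearest results known to us rely on a decomposition of small width, and concern integer programs ⁽⁷⁾ or decision diagrams for bases ⁽⁸⁾.

We ask which constraint matrices admit such a method. At the quasi-polynomial scale, that is, for bounds of the form $2^{(\log n)^{O(1)}}$, the answer depends only on the number $N$ of hyperplanes spanned by the columns.

- Every real matrix has, for every right-hand side, a network with $n^2N^{O(\log N)}$ arcs (Theorem 1). For a generic right-hand side at least $N$ arcs are needed.
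- For integer matrices with quasi-polynomially bounded subdeterminants, a large $N$ defeats every algorithm that learns the costs by evaluating them. This classifies all families of such matrices (Theorem 2 and its corollary).
- The exponent $\log N$ is necessary for networks. Under the Exponential Time Hypothesis it is necessary for all algorithms, up to a factor $\log\log N$ (Theorem 3).

The classification concerns arbitrary right-hand sides, costs and sign restrictions. It does not replace the faster algorithms known for special data.

**2.** Let $A$ be a real $r\times n$ matrix of rank $r\ge2$ with nonzero columns $a_1,\dots,a_n$. Call a function *admissible* if it is finite at $0$ and, on each of the two closed half-lines, is either finite and concave or equal to $+\infty$ away from $0$. This allows sign restrictions. It also allows *fixed charges*, which equal $0$ at zero and a positive constant elsewhere. For admissible $f_j$ we seek

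$$\min\Big\{\sum_{j=1}^n f_j(x_j)\ \Big|\ Ax=b\Big\},\tag{1}$$

and we assume that the infimum is finite. Let $N$ be the number of $(r-1)$-dimensional subspaces spanned by columns. Clearly $N\ge r$. All logarithms are binary unless a base is shown.

A finite concave function that is bounded below on a polyhedron without lines attains its minimum at a vertex (⁽⁹⁾, Corollary 32.3.4). Applying this in each permitted orthant gives

**Lemma 1.** *The minimum in (1) is attained at a basic solution of $Ax=b$. A basic coordinate $x_j$ equals $y(b)/y(a_j)$, where $y$ is a nonzero linear functional vanishing on the other columns of the basis.*

Thus each coordinate takes at most $N+1$ values at basic solutions. For example, with slack variables $s_i$ the constraints $x_1+\dots+x_i\le\alpha_i$ of ⁽²⁾ become $x_i+s_i-s_{i-1}=\alpha_i-\alpha_{i-1}$, where $s_0=\alpha_0=0$. The functionals $y$ are sums of consecutive coordinates. Hence $N=r(r+1)/2$, and the values are the differences $\alpha_j-\alpha_i$ found there.

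By a *network for $(A,b)$* we mean an acyclic directed graph with an initial and a final node, whose arcs carry labels "$x_j=\xi$", subject to two conditions:

1. Every path from the initial to the final node assigns each variable exactly once and yields a solution of $Ax=b$.
2. Every basic solution is obtained from some such path.

The second condition is forced if the network is to serve for all costs. Indeed, a basic solution is the unique minimizer of $\sum|x_j|$, summed over its zero coordinates. For fixed $j$, different hyperplanes give different linear functions $y(b)/y(a_j)$ of $b$. So for generic $b$ every network has at least $N$ arcs.

**Remark.** It would not suffice to count the values at the vertices of one polytope. At the vertices of the cube $0\le t_u\le1$, the variables $t_u$ and $x_{uv}=t_u-t_v$ take at most three values. Yet minimizing $-\sum|x_{uv}|$ over the edges of a graph is the maximum cut problem.

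**3.** For a set $F$ of indices let $L_F$ be the span of its columns; its dimension is the *rank* of $F$. The set is a *flat* if it contains the index of every column in $L_F$. A nonempty flat is *connected* if it cannot be divided into two nonempty sets whose spans meet only in $0$. Every flat splits uniquely into connected flats, its *components*, whose spans form a direct sum ⁽¹⁰⁾. They can be found in polynomial time.

A *hyperplane of $F$* is a subspace of codimension one in $L_F$ spanned by columns. A flat has at most $N$ hyperplanes: adjoining fixed columns that complete a basis of $L_F$ to a basis of $\mathbb R^r$ turns them into distinct hyperplanes of $A$. For $0\ne w\in L_F$, let $\nu(F,w)$ be the number of hyperplanes of $F$ that do not contain $w$. Then

$$1\le\nu(F,w)\le N.\tag{2}$$

This number will measure the progress of the construction.

Let $F$ be connected. A *cut* of $F$ is a triple $(v,H,G)$, where $H$ is a hyperplane of $F$, $v\in F$, $a_v\notin H$, and $G$ is a component of the flat $F_H=\{j\in F:a_j\in H\}$. To a cut we attach:

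- the functional $y$ on $L_F$ with kernel $H$ and $y(a_v)=1$;
- the projection $\pi:L_F\to L_G$ along $a_v$ and the spans of the other components of $F_H$;
- the point set $Q=\{\bar a_j: j\in F\setminus F_H\}$, where $\bar u=\pi u/y(u)$ for $u\in L_F\setminus H$.

The set $Q$ contains $\bar a_v=0$. It also contains a nonzero point, since otherwise all columns of $F\setminus G$ would lie in $\ker\pi$ and $F$ would not be connected.

Given $w\in L_F\setminus H$, put $P=Q\cup\{\bar w\}$. Among the differences of two distinct points of $P$, let $w_G$ be one that minimizes $\nu(G,\cdot)$. We compare $\nu(G,w_G)$ with $\nu(F,w)$.

For each hyperplane $K$ of $G$ fix a functional $z_K$ on $L_G$ with kernel $K$. For $\lambda\in z_K(Q)$ consider the functional $h=z_K\pi-\lambda y$ on $L_F$. It equals $z_K$ on $L_G$, vanishes on the other components of $F_H$, and satisfies

$$h(u)=y(u)\big(z_K(\bar u)-\lambda\big)\qquad(u\notin H).$$

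Its kernel is spanned by $K$, the columns of the other components, and one column $a_j$ with $z_K(\bar a_j)=\lambda$. So the kernel is a hyperplane of $F$. It determines $K$, hence $h$, and hence $\lambda=-h(a_v)$. It misses $w$ exactly when $\lambda\ne z_K(\bar w)$. Therefore

$$\nu(F,w)\ \ge\ \sum_K\big(|z_K(P)|-1\big).\tag{3}$$

Each $K$ that misses $w_G$ contributes at least $1$ to this sum. Suppose now that $P$ contains three distinct points. If $z_K$ takes one, two or three values on them, then $K$ misses respectively none, two or three of their three pairwise differences. The contribution of $K$ is thus at least half the number of differences it misses. By the choice of $w_G$, the sum in (3) is then at least $\frac32\nu(G,w_G)$. We have proved

**Lemma 2.** *Always $\nu(G,w_G)\le\nu(F,w)$. If $|P|\ge3$, then $\nu(G,w_G)\le\frac23\nu(F,w)$.*

When there are only two points, $\nu$ need not decrease, but two successive cuts can be replaced by one. Let $(v,H,G)$ be a cut of $F$ with $Q=\{0,p\}$. Let $(v',H',G')$ be a cut of $G$, with data $y',\pi',Q'$, such that $p\notin H'$. The subspace

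$$H''=\pi^{-1}(H')=H'\oplus\ker\pi$$

is a hyperplane of $F$. It is the kernel of $y'\pi$ and misses $a_{v'}$.

For $j\in F\setminus G$ we have $\pi a_j=\lambda_jp$, and at least one $\lambda_j$ is nonzero. Since $p\notin H'$, such a column lies in $H''$ exactly when $\lambda_j=0$. Thus $F_{H''}$ consists of $G_{H'}$ and the columns in $\ker\pi$, and the latter span $\ker\pi$. So $G'$ is a component of $F_{H''}$, and the corresponding projection is $\pi'\pi$. Among the columns outside $H''$, those of $G$ give the points of $Q'$, and all the others give $\pi'p/y'(p)$. This establishes

**Lemma 3.** *If $Q=\{0,p\}$ and $p\notin H'$, then $(v',H'',G')$ is a cut of $F$ with projection $\pi'\pi$ and point set $Q'\cup\{\pi'p/y'(p)\}$.*

**4.** We now construct the network. Its subproblems split as in the send-and-split method ⁽⁴⁾. The vector $w$, handed from a component to the next, restricts the order in which coordinates are fixed; this device was suggested by Gyárfás's path argument for graphs ⁽¹¹⁾.

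A *task* is a triple $(F,w,\beta)$, where $F$ is a connected flat, $\beta\in L_F$, and $0\ne w\in L_F$ is given up to a scalar factor. Its purpose is to produce the basic solutions of $\sum_{j\in F}x_ja_j=\beta$.

A *step* chooses $v\in F$ and a hyperplane $H$ of $F$ containing neither $a_v$ nor $w$. With $y$ as above, it assigns

$$x_v=y(\beta),\qquad x_j=0\quad(j\in F\setminus F_H,\ j\ne v).\tag{4}$$

It then creates one *child* $(G,w_G,\pi\beta)$ for each component $G$ of $F_H$, using the cut $(v,H,G)$. The children are ordered by nondecreasing rank. Ties, here and in the choice of $w_G$, are broken by column indices. The children then depend on $v$ only through the line $\mathbb Ra_v$.

Repeated steps produce exactly the required basic solutions, by induction on the rank. In one direction, $v$ and bases of the components of $F_H$ together form a basis of $F$. Conversely, given a basis of $F$, choose in it an index $v$ that has a nonzero coefficient in the expansion of $w$. Let $H$ be the span of the remaining columns. This is a step, and the remaining columns fall into bases of the components of $F_H$.

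The principal nodes of the network are *lists* of tasks. The initial list has one task for each component of $\{1,\dots,n\}$, with $w$ its first column and $\beta$ the corresponding summand of $b$. The final node is the empty list. For each nonempty list already reached and each step for its first task, draw a chain of arcs carrying the assignments (4). The chain ends at the list in which that task has been replaced by its children. Equal lists are identified. This is a network for $(A,b)$, and it remains to count the lists.

Take a nonempty list and a path leading to it. Let $T_m$ be its first task, and let $T_0,\dots,T_m$ be its line of descent from a task $T_0$ of the initial list. Write $T_i=(F_i,w_i,\beta_i)$. The list consists of $T_m$, followed by the later siblings of $T_m$, then those of $T_{m-1}$, and so on back to $T_0$.

Call a transition $T_{i-1}\to T_i$ *simple* if $|P|=2$ and $T_i$ is the last child. By (2) and Lemma 2, at most $\log_{3/2}N$ transitions have $|P|\ge3$. A child that is not last has less than half the rank of its parent, so this occurs at most $\log r$ times. Hence at most $3\log N$ transitions are not simple. Record each of them by its cut. Together with the parent, this determines the child and its later siblings.

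Simple transitions leave no later siblings. Consider a run of them from $T_i$ to $T_l$, where $l>i$. We claim that a single cut of $F_i$ satisfies

$$Q=\{0,p\},\qquad T_l=(G,p,\pi\beta_i).\tag{5}$$

For $l=i+1$ this holds because $|P|=2$ forces $P=Q$. Suppose that (5) holds and that the next transition is simple. Its hyperplane misses $w_l=p$, so Lemma 3 applies. The point set of the combined cut is precisely the set $P$ of the new transition, which has two points. This gives (5) for $T_{l+1}$.

Thus each maximal run, however long, is also recorded by one cut. The list is determined by $T_0$ and at most $6\log N+1$ cuts, each marked as a run or as a non-simple transition. By Motzkin's theorem ⁽¹²⁾, a finite spanning set of vectors spans at least as many hyperplanes as lines. So there are at most $N$ choices for each of $\mathbb Ra_v$, $H$ and $G$, and the number of nonempty lists is at most

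$$N(2N^3+1)^{6\log N+1}=N^{O(\log N)}.$$

At most $nN$ chains leave each list, and each has at most $n$ arcs.

**5.** Give the arc "$x_j=\xi$" the length $f_j(\xi)$. By Lemma 1, a shortest path solves (1). It is found in one pass, since the network is acyclic.

The construction is effective. The hyperplanes of a flat can be listed in time polynomial in $n$ and their number ⁽¹³⁾, and $\nu$ is then computed by counting. For rational data all numbers in the construction have polynomial length. Indeed, $w_G$ is either a difference of two points $\bar a_j$ or proportional to $\pi w-y(w)\bar a_j$. Hence every $w$ and $\beta$ arises from a vector of polynomial length by at most $r$ linear maps of polynomial length. We arrive at

**Theorem 1.** *For every $A$ and $b$ there is a network with $n^2N^{O(\log N)}$ arcs whose paths yield exactly the basic solutions of $Ax=b$. It can be constructed, and problem (1) solved, in $n^{O(1)}N^{O(\log N)}$ arithmetic operations and comparisons, with at most $n(N+1)$ evaluations of the costs. The implied constants are absolute.*

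**Remark.** Suppose that $\Omega=\{x\ge0:Ax=b\}$ is nonempty and bounded, and that the $f_j$ are finite on $[0,\infty)$. Delete the arcs with $\xi<0$. The unit flows in what remains project linearly onto the convex hull of the points $(x,\sum f_j(x_j))$, with $x$ a vertex of $\Omega$. So the convex envelope of the objective on $\Omega$ is given by a linear program with $n^2N^{O(\log N)}$ variables and constraints. For lot sizing, this use of a network is due to Eppen and Martin ⁽¹⁴⁾.

**6.** We turn to a lower bound that holds for each individual matrix and for all algorithms. Let $q$ be the number of distinct entries in all the tableaux $B^{-1}A$, where $B$ runs through the bases. If $A$ is integral and its $r\times r$ minors are at most $\Delta$ in absolute value, then $q\le(2\Delta+1)^2$. Put

$$\tau=\frac{\log N}{\log^2(2nq)}-1 .$$

Choose an index $e$ for which the set $\mathcal H$ of hyperplanes missing $a_e$ has at least $N/n$ members. For $H\in\mathcal H$ let $y_H$ have kernel $H$ and $y_H(a_e)=1$. The vectors $(y_H(a_j))_j$ are tableau rows, and their zero sets are distinct.

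We find a cube among these rows by the counting argument of Alon, Ben-David, Cesa-Bianchi and Haussler ⁽¹⁵⁾. A *pattern* is a set $Z$ of indices with nonzero numbers $\rho_z$, $z\in Z$. A family of rows *realizes* it if their restrictions to $Z$ include all of $\prod_{z\in Z}\{0,\rho_z\}$. We claim that any $(2nq)^i$ of our rows realize at least $2^i$ patterns.

For $i=0$ take the empty pattern. For $i>0$ divide the rows into couples. Each couple has a position $j$ where one row is $0$ and the other is some $\rho\ne0$. At least $(2nq)^{i-1}$ couples share the same $(j,\rho)$. They give two subfamilies, with entries $0$ and $\rho$ respectively at $j$. Each realizes at least $2^{i-1}$ patterns, none involving $j$. Any pattern realized by both remains realized by their union when $(j,\rho)$ is adjoined. This proves the claim.

At most $(nq)^t$ realized patterns have $|Z|\le t$. Take $i=\lfloor\log|\mathcal H|/\log(2nq)\rfloor$, so that $i\ge\log N/\log(2nq)-2$. Some realized pattern then has $|Z|\ge i/\log(2nq)\ge\tau$. Hence we have

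**Lemma 4.** *There are a set $Z$ with $e\notin Z$ and $|Z|\ge\tau$, and nonzero numbers $\rho_z$, such that the vectors $(y_H(a_z)/\rho_z)_{z\in Z}$, $H\in\mathcal H$, include all of $\{0,1\}^Z$. In particular, the columns of $Z$ are independent.*

Next we use this cube to simulate a system of linear equations in $s$ unknowns, where $1\le s\le\tau/2$. Let $U$ be the set of its 0–1 solutions. Fix also an affine function $\ell(u)$, a linear function $\gamma(u)=\sum\gamma_iu_i$, and numbers $C\ge1$ and $0<\varepsilon\le1$. Choose $R$ so that

$$R>\sum|\gamma_i|+C(|\ell(u)|+1)\quad\text{for all }u\in\{0,1\}^s,$$

and put $W=(2s+2)R$ and $\Lambda=(r-1)W-2sR$.

Pick distinct indices $z_1,z_1',\dots,z_s,z_s'$ in $Z$. Let $u_i(H)$ and $u_i'(H)$ be the corresponding coordinates in Lemma 4. Every affine function $g$ of $(u(H),u'(H))$ has the form $y_H(b_g)$, where $b_g$ is a fixed combination of $a_e$ and the columns of $Z$. Let $g_1=\dots=g_m=0$ be the given equations together with the equations $u_i+u_i'=1$. Set

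$$b=b_\ell+\sum_{k=1}^m M^kb_{g_k}+(\eta,\eta^2,\dots,\eta^r).$$

For large $M$, and then small $\eta>0$, the following hold:

- $b$ lies in none of the $N$ hyperplanes;
- $|y_H(b)|\ge W$ if $H\in\mathcal H$ violates some equation;
- $|y_H(b)-\ell(u(H))|\le\varepsilon$ if $H\in\mathcal H$ satisfies all of them.

For rational data, Cauchy's bound on the roots of a polynomial supplies such $M$ and $\eta$ of polynomial length, without any listing of hyperplanes.

Give $z_i$ the fixed charge $W-2R$, give $z_i'$ the charge $W-2R+\gamma_i$, and give every other $j\ne e$ the charge $W$. Let $f_e$ be any admissible function with

$$|\xi|\le f_e(\xi)\le C|\xi|.\tag{6}$$

The support of every solution has rank $r$. So at least $r-1$ coordinates other than $x_e$ are nonzero. If at least $r$ are nonzero, or if $|x_e|\ge W$, the cost exceeds $rW-4sR-R=\Lambda+R$.

Any other solution is basic, and its basis contains $e$. The remaining basic columns span some $H\in\mathcal H$, and $x_e=y_H(b)$, so $H$ satisfies all the equations. If $z_i$ is basic then $u_i(H)=0$, and if $z_i'$ is basic then $u_i(H)=1$. Thus at most one index of each pair is basic.

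If some pair has no basic index, the cost exceeds $(r-1)W-2(s-1)R-R=\Lambda+R$. Otherwise $u=u(H)$ belongs to $U$, and

$$|x_e-\ell(u)|\le\varepsilon,\qquad\sum_jf_j(x_j)=\Lambda+\gamma(u)+f_e(x_e)<\Lambda+R.\tag{7}$$

Conversely, let $u\in U$. Lemma 4 gives an $H$ with $u(H)=u$ and $u'(H)=\mathbf 1-u$. Exactly $s$ of the $2s$ chosen columns lie in $H$, and they are independent. Extend them to a basis of $H$ and add $a_e$. The resulting basic solution satisfies (7). This proves

**Lemma 5.** *For every admissible $f_e$ satisfying (6), each solution of cost at most $\Lambda+R$ satisfies (7) for some $u\in U$. For each $u\in U$ some solution satisfies (7). The vector $b$ and the other costs do not depend on $f_e$.*

Taking $\ell=\gamma=0$, $C=\varepsilon=1$ and $f_e(\xi)=|\xi|$, we see that the optimum decides whether $U$ is empty.

For a second application let $p\ge1$ and $s=p^2$. Take unknowns $u_1,\dots,u_p$ and $u_{ij}$ for $i\ne j$, with the equations $u_i+u_j=2u_{ij}+u_{ji}$ for $i<j$. On $U$ we have $u_{ij}=u_iu_j$ for $i<j$. The function $\ell=1+\sum2^{i-1}u_i$ takes the values $1,\dots,K$ on $U$, where $K=2^p$, and $\ell^2$ agrees on $U$ with an affine function.

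Put $C=2K+3$ and $\varepsilon=1/(10C)$. Let $\varphi$ be the even function that equals $C\xi-\xi^2$ on $[0,K+1]$ and has slope $1$ beyond. Choose $\gamma$ so that $\gamma(u)+\varphi(\ell(u))$ is constant on $U$. For $k=1,\dots,K$, obtain $\varphi_k$ by replacing $\varphi$ with its chord on $[k-\frac12,k+\frac12]$. Each $\varphi_k$ is admissible, satisfies (6), and has Lipschitz constant $C$.

With $f_e=\varphi_k$, the cost in (7) is, up to an additive constant, within $\frac1{10}$ of $-\frac14$ if $\ell(u)=k$, and within $\frac1{10}$ of $0$ otherwise. Every optimal solution therefore has $|x_e-k|\le\varepsilon$ and reveals $k$. But at any one point, $\varphi_k$ differs from $\varphi$ for at most one $k$. A deterministic algorithm making $d$ evaluations is thus correct for at most $d+1$ values of $k$. Averaging over $k$ extends the bound to randomized algorithms, and we obtain

**Theorem 2.** *Let $A$ have $\tau\ge2$, and put $p=\lfloor\sqrt{\tau/2}\rfloor$.*

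*(a) For some $b$, every algorithm that knows $A$ and $b$, accesses the costs by evaluation, and finds an optimal solution of (1) with probability at least $2/3$ needs at least $2^{p-1}-1$ evaluations in the worst case.*

*(b) Let $A$ be rational, and let the data $e,Z,\rho$, which depend only on $A$, be given. Then the 0–1 solvability of rational linear systems in at most $\tau/2$ unknowns reduces in polynomial time to problem (1) with matrix $A$, in which one cost is $|\xi|$ and the others are fixed charges.*

The reduction in (b) is non-uniform, since these data are supplied as advice. Shattered sets were used in a similar way in ⁽¹⁶⁾.

If $q$ and the number of evaluations are quasi-polynomial in $n$, then (a) bounds $\tau$, and hence $\log N$, by a power of $\log n$. Together with Theorem 1 this gives the classification.

**Corollary.** *Consider any family of matrices on which $q$ is quasi-polynomial in $n$, for example any family of totally unimodular matrices. Problem (1) can be solved on this family, for all right-hand sides and admissible costs, in quasi-polynomially many operations and evaluations if and only if $N$ is quasi-polynomial in $n$.*

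**Remark.** The hard instances use variables of both signs. Writing $x=x^+-x^-$ turns them into ordinary concave programs in nonnegative variables with the matrix $(A,-A)$, which has the same hyperplanes. We do not know whether the hypothesis on $q$ can be removed. For networks it is not needed, by Section 2.

**7.** Finally we show that the logarithm in the exponent of Theorem 1 is necessary. Take a graph $\Gamma$ on $k$ vertices and, for each vertex $u$, numbers $\theta_{u1}<\dots<\theta_{um}$, where $m\ge2$. In terms of free parameters $t_u$ define

$$x_{ui}=t_u-\theta_{ui},\qquad x^-_{uv}=t_u-t_v,\qquad x^+_{uv}=t_u+t_v\qquad(uv\text{ an edge}).$$

Eliminating $t_u=x_{u1}+\theta_{u1}$ gives a system $Ax=b$ with $A=(I,D)$ and entries $0,\pm1$. If the variables $x^+_{uv}$ are omitted, each row of $D$ has at most one $+1$ and one $-1$, so $A$ is totally unimodular. The $m^k$ *grid points*, at which each $t_u$ equals some $\theta_{ui}$, are basic solutions.

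The hyperplanes of $A$ correspond to the minimal nonempty supports in its row space. These are the minimal sets of variables whose linear parts in $t$ are dependent. If such a set involves $d$ vertices, it has at most $d+1$ members. By minimality its edges connect those vertices, so at least $d-1$ members are edge variables. Hence at most two are of the form $x_{ui}$, and

$$N\le(km+1)^2E,\tag{8}$$

where $E$ is the number of sets of at most $k+1$ edge variables.

*Networks.* There are a constant $c>0$ and arbitrarily large cubic graphs in which every set of $k/2$ vertices has at least $ck$ outgoing edges ⁽¹⁷⁾. Take such a graph, put $m=2^k$, and omit the $x^+_{uv}$. By (8), $N=2^{O(k)}=n^{O(1)}$. We apply the splicing argument familiar from read-once branching programs (see, for example, ⁽¹⁸⁾).

Take any network for $(A,b)$. For each grid point choose a path, and on it a node at which exactly $k/2$ of the variables $x_{u1}$ have been assigned. Suppose that the grid points $t$ and $t'$ receive the same node. The beginning of the first path followed by the end of the second is again a path. So the set $J$ of variables assigned before the node depends only on the node. Moreover, the spliced point solves $Ax=b$. Its parameters agree with $t$ on $S=\{u:x_{u1}\in J\}$ and with $t'$ elsewhere.

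Let $uv$ be an edge with $u\in S$ and $v\notin S$. If $x^-_{uv}\in J$, then $t_u-t'_v=t_u-t_v$, so $t_v=t_v'$. Otherwise $t_u-t_v'=t_u'-t_v'$, so $t_u=t_u'$. Thus all grid points that receive this node agree on a fixed set of at least $ck/3$ vertices. The network therefore has at least $m^{ck/3}=2^{ck^2/3}$ nodes on its paths.

*Arbitrary algorithms.* The Exponential Time Hypothesis says that 3-satisfiability has no algorithm subexponential in the number of variables. It implies that 3-colourability of graphs with $h$ vertices cannot be decided in time $2^{o(h)}$ ⁽¹⁹⁾. As in the usual reduction to the clique problem ⁽²⁰⁾, divide the vertices of such a graph into $k=\lceil\sqrt{h/\log h}\,\rceil$ groups of size $s=\lceil h/k\rceil$, adding isolated vertices if necessary.

Let $\Gamma$ be the complete graph on the groups, and let $i=1,\dots,m=3^s$ number the colourings of a group. Here $E\le k^{2k+2}$ and $k\log k=O(s)$. So (8) and $N\ge r$ give

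$$N=n^{O(1)},\qquad\log N=\Theta\big(\sqrt{h\log h}\big).$$

As the $\theta_{ui}$ take the distinct numbers $l+2km\,l^2$, $1\le l\le km$, and let $T$ be the largest. The sum of two different ones determines $l+l'$ and $l^2+l'^2$, and hence both summands. For an integer $\xi$, put $g(\xi)=1$ if $\xi=\theta_{ui}+\theta_{vj}$ with $u\ne v$ and the colourings $i,j$ do not properly colour the union of the groups $u,v$. Otherwise put $g(\xi)=0$.

Let the costs of $x^+_{uv}$ and $x^-_{uv}$ interpolate $g(\xi)-\xi^2$ and $-\xi^2$, respectively, linearly between the integers of $[-2T,2T]$, and continue them linearly outside. Both are concave, because the second differences of $g$ are at most $2$. Put $W=6k^2T^2$. Let $x_{ui}$ cost $2(k-1)\theta_{ui}^2-W<0$ at zero and nothing elsewhere, and impose $x_{u1}\ge0$ and $x_{um}\le0$. All these costs are admissible.

At a grid point the quadratic terms cancel, and the total cost is

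$$-kW+\sum_{u<v}g(t_u+t_v).$$

At any other feasible point at most $k-1$ of the $x_{ui}$ vanish, so the cost is at least $-(k-1)W-5k^2T^2>-kW$. Hence the minimum equals $-kW$ exactly when the graph is 3-colourable. The instance is written down in time $2^{O(s)}=2^{o(h)}$, and $\log^2N/\log\log N=\Theta(h)$. The two constructions give

**Theorem 3.** *(a) There are arbitrarily large totally unimodular matrices with $N\le n^{O(1)}$, and right-hand sides $b$, such that every network for $(A,b)$ has $N^{\Omega(\log N)}$ arcs.*

*(b) Under the Exponential Time Hypothesis, no algorithm solves (1) in time $L^{O(1)}N^{o(\log N/\log\log N)}$, where $L$ is the input length. This holds even for matrices with entries $0,\pm1$ and $N\le n^{O(1)}$, and for explicitly given piecewise linear costs with possible jumps at zero.*
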